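# HEAVY-TAILED LINEAR BANDITS WITH EXACTLY LINEAR REWARDS: MINIMAX REGRET AND THE VALUE OF DIVERSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a linear bandit with parameter noise, action $a$ pays $a^\top\xi$ for a fresh random vector $\xi$, so the rewards are linear and not only their means. We study this model with $N$ actions in dimension $d$ and bounded centered $p$-th moments, where $p\in(1,2]$ and $q=p/(p-1)$. For unrestricted noise and polynomially many actions, the minimax regret is known to be $\Theta(\min\{T,\sqrt d\,[\log(1+N/d^{q/2})]^{1/q}T^{1/p}\})$, but the hard instances prescribe each action's law separately. We prove that the same rate holds under parameter noise. A convex combination of skewed 1-stable variables is shifted by the entropy of its weights, and we use this shift to cancel the mean of every suboptimal action. We then allow the learner to play convex combinations of actions. For $d\le N\le d^{O(1)}$, the minimax regret becomes $\min\{T,\min\{N,d^{q/2},d^2\}^{1/q}T^{1/p}\}$, up to a factor $d^{o(1)}$. Diversification therefore gives a polynomial gain exactly when $p<4/3$ and $N$ is polynomially larger than $d^2$.

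## 1 INTRODUCTION

Financial returns are a standard motivation for heavy-tailed linear bandits. If $d$ assets have a random return vector $\xi$, a fund holding the position $a$ earns $a^\top\xi$. This is the *parameter noise* model (Lattimore & Szepesvári, 2020, Chapter 29).

The theory of heavy-tailed linear bandits assumes less: the means are linear, while each action may have its own unrelated noise law. In that model, Anonymous (2027) showed that the minimax regret for $N\le d^B$ actions has order $\min\{T,F(d,N)T^{1/p}\}$, where

$$F(d,N)=\sqrt d\,\Big[\log\Big(1+\frac{N}{d^{q/2}}\Big)\Big]^{1/q}.$$

Thus $d$ features can conceal $d^{q/2}$ essentially unrelated arms.

The lower bound makes full use of the freedom in the noise. The optimal action receives its mean through moderately large rewards, and the other actions receive theirs through much larger and rarer ones. Under parameter noise, however, whatever event pays the optimal action also moves the actions correlated with it. Parameter noise is known to be easier than additive noise on some action sets (Ezer et al., 2026), so the threshold $d^{q/2}$ might be an artifact of the larger model.

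Parameter noise also gives the learner a new option. It can split its stake among several actions and observe the combined return. In the unrestricted model this is useless, because the environment may answer with a mixture of the corresponding reward laws (Anonymous, 2027, Appendix C.1). Exact linearity does not allow that reply in general. We therefore ask:

> *When the rewards themselves are linear, can $d$ features still conceal $d^{q/2}$ arms, and can the learner expose them by diversifying?*

Formally, let $\mathcal A=\{a_1,\dots,a_N\}$ be a known subset of the unit ball $B_2^d$. An instance is the law of a random vector $\xi\in\mathbb R^d$ with

$$\theta:=\mathbb E\xi\in B_2^d,\qquad \mathbb E|a_i^\top(\xi-\theta)|^p\le1\quad(i\le N).\tag{1.1}$$

In round $t$ the learner plays $x_t$ and observes only $x_t^\top\xi_t$, where the $\xi_t$ are independent copies of $\xi$. A *pure* learner chooses $x_t\in\mathcal A$. A *portfolio* learner chooses $x_t\in\operatorname{conv}\mathcal A$. We answer both parts of the question for polynomially many actions.

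- **Exact linearity does not help a pure learner.** Its minimax regret is $\Theta(\min\{T,F(d,N)T^{1/p}\})$. The lower bound holds even if $\max_i|a_i^\top\xi|$ has a bounded $p$-th moment.
- **A portfolio learner faces $\min\{N,d^{q/2},d^2\}$ effective arms.** The lower bound is our main technical result. It builds linear noise that approximately decodes the weights of any portfolio and cancels their contribution to the signal.
- **The cap $d^2$ is attained.** A short argument with smoothly randomized portfolios supplies the matching upper bound.

**Organization.** Section 2 discusses earlier work, and Section 3 states the results. Sections 4 and 5 give the two lower bounds, and Section 6 gives the algorithm. Appendix A contains the portfolio construction.

## 2 RELATED WORK

Bubeck et al. (2013) introduced heavy-tailed multi-armed bandits and proved an $\Omega(N^{1/q}T^{1/p})$ lower bound. Linear means were treated by Shao et al. (2018), Xue et al. (2020), Tajdini et al. (2025), and Zhao et al. (2025), among others. The closest work is Anonymous (2027). We use its upper bound, its choice of the polynomial code of DeVore (2007), and its device of a rare gate with a list of the actions played while the gate is open. Our reward laws are different, and a pointwise likelihood bound replaces its Fano argument.

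For bounded rewards, Bubeck et al. (2012) obtained $\widetilde O(\sqrt{dT})$ regret on the ball with exactly linear feedback, whereas additive noise forces order $d\sqrt T$. Ezer et al. (2026) proved variance-dependent bounds for bounded parameter noise. Shamir (2015) observed that bandit lower bounds need not pass from a set to its convex hull. These papers do not treat infinite variance.

Several ingredients are borrowed. The logarithmic shift of 1-stable laws under scaling is classical (Samorodnitsky & Taqqu, 1994), and Csörgő & Simons (2006) identified entropy as the gain from pooling St. Petersburg games. Subsampling at many rates to isolate coordinates comes from streaming algorithms (Indyk & Woodruff, 2005). Hiding a signal in high-frequency structure is in the spirit of Diakonikolas et al. (2017). Our upper bound combines one-point gradient estimation (Flaxman et al., 2005), volumetric spanners (Bhaskara et al., 2023), and phase-dependent confidence levels (Wang, 2026).

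## 3 MAIN RESULTS

### 3.1 Setting and Notation

A policy knows $\mathcal A$, $p$, and $T$, and may randomize. Its regret is $\mathbb E\sum_{t\le T}(\max_i a_i^\top\theta-x_t^\top\theta)$. We write $\mathfrak R_T^{\rm pure}(d,N)$ and $\mathfrak R_T^{\rm port}(d,N)$ for the minimax regret of the two learners over instances (1.1), on the hardest set of $N$ actions. A portfolio is specified by its weights $\lambda$ in the simplex $\Delta_N$, whose vertices are $e_1,\dots,e_N$.

### 3.2 The Minimax Rates

**Theorem 3.1 (Pure actions).** *Fix $1<p\le2$ and $B>0$. For all sufficiently large $d$, all $2\le N\le d^B$, and all $T\ge1$,*

$$c_{p,B}\min\{T,F(d,N)T^{1/p}\}\le\mathfrak R_T^{\rm pure}(d,N)\le C_p\min\{T,F(d,N)T^{1/p}\}.$$

*The instances in the lower bound satisfy $\mathbb E\max_i|a_i^\top\xi|^p\le1$.*

**Theorem 3.2 (Portfolios).** *Fix $1<p\le2$, $B\ge1$, and $\varepsilon>0$, and put $K=\min\{N,d^{q/2},d^2\}$. For all sufficiently large $d$, all $d\le N\le d^B$, and all $T\ge1$,*

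$$d^{-\varepsilon}\min\{T,K^{1/q}T^{1/p}\}\le\mathfrak R_T^{\rm port}(d,N)\le C_p\min\{T,(K\log N)^{1/q}T^{1/p}\}.$$

The upper bound in Theorem 3.1 is quoted. Anonymous (2027, Corollary B.2) proves it on every finite $\mathcal A\subset B_2^d$, for all stationary reward laws with means $a_i^\top\theta$, $\theta\in B_2^d$, and centered $p$-th moments at most one. This class includes (1.1). We prove the other three inequalities.

**Scope of the theorems.** The hard action sets do not depend on $T$, but the hard laws do. Theorem 3.2 determines the exponent of $d$ and leaves a subpolynomial gap. Its lower bound uses the per-action moment condition (1.1), and we do not claim it under a moment bound on the maximum.

### 3.3 Comparison with Previous Bounds

Let $N=d^a$ with fixed $a>q/2$. Table 1 lists the factors multiplying $T^{1/p}$ for long horizons. The best earlier lower bound that we know to apply to (1.1) with $p<2$ is the multi-armed bound on $d$ basis vectors.

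*Table 1: Regret factors under parameter noise, for $p<2$.*

| Learner | Previous lower | Previous upper | This paper |
|---|---|---|---|
| Pure | $d^{1/q}$ | $\sqrt d(\log d)^{1/q}$ | $\Theta(\sqrt d(\log d)^{1/q})$ |
| Portfolio | none known to us | $\sqrt d(\log d)^{1/q}$ | $d^{\min\{1/2,\,2/q\}+o(1)}$ |

Because our instance class is smaller, Theorem 3.1 implies the minimax lower bound of Anonymous (2027). The two learners have the same exponent when $p\ge4/3$ and different exponents below that value. At $p=8/7$, for example, the factors are $d^{1/2+o(1)}$ and $d^{1/4+o(1)}$.

## 4 LOWER BOUND FOR PURE ACTIONS: CANCELLING THE MEAN WITH ENTROPY

A linear combination of random variables can have a location that is nonlinear in the coefficients. We choose this nonlinear term to equal the mean at every suboptimal action, while staying bounded at the optimal one.

### 4.1 The Entropy Shift

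For $\Lambda>0$, let $L$ be the compensated sum of a Poisson process with intensity $y^{-2}dy$ on $(0,\Lambda]$. Let $L^+$ be $L$ plus the sum of an independent Poisson process with the same intensity on $(\Lambda,\infty)$. Write $\operatorname{Ent}(u)=-u\log u-(1-u)\log(1-u)$.

**Lemma 4.1.** *We have $\mathbb EL=0$, $\mathbb E|L|^p\le C_p\Lambda^{p-1}$, and $\operatorname{law}(L)\le e^{1/\Lambda}\operatorname{law}(L^+)$. For independent copies of $L^+$ and $0<u<1$,*

$$uL_1^++(1-u)L_2^+\overset{d}{=}L^++\operatorname{Ent}(u).\tag{4.1}$$

*Proof.* With sums running over the Poisson points in $(0,\Lambda]$, the Burkholder–Davis–Gundy inequality gives

$$\mathbb E|L|^p\le C_p\mathbb E\Big(\sum y^2\Big)^{p/2}\le C_p\mathbb E\sum y^p=\frac{C_p\Lambda^{p-1}}{p-1}.$$

No point exceeds $\Lambda$ with probability $e^{-1/\Lambda}$, which gives the domination. The characteristic exponent of $L^+$ is

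$$\Psi(\omega)=\int_0^\infty\big(e^{\mathrm i\omega y}-1-\mathrm i\omega y\mathbf 1\{y\le\Lambda\}\big)y^{-2}dy.$$

A change of variables gives $\Psi(u\omega)=u\Psi(\omega)+\mathrm i\omega u\log(1/u)$. Adding the same identity for $1-u$ proves (4.1). □

**Lemma 4.2.** *Every function on a finite set $Z\subset\mathbb R$ has the form $\sum_{j\le J}c_j\operatorname{Ent}(u_j(z))$, where each $u_j$ is affine and maps $Z$ into $(0,1)$.*

*Proof.* Suppose $w\in\mathbb R^Z$ is orthogonal to all these functions. Then $\sum_zw_z\operatorname{Ent}(\alpha+\beta z)=0$ for every $\alpha\in(0,1)$ and all small $\beta$. Differentiating $j$ times at $\beta=0$ gives $\operatorname{Ent}^{(j)}(\alpha)\sum_zw_zz^j=0$. Since $\operatorname{Ent}$ is not a polynomial, every moment of $w$ vanishes. Hence $w=0$. □

### 4.2 An Exactly Linear Hard Family

Let $b=\lceil2B\rceil$, and let $k\in(\sqrt d/2,\sqrt d]$ be a power of two. Index the actions by $N$ polynomials $f$ over $\mathbb F_k$ of degree at most $b$. There are $k^{b+1}\ge d^B$ such polynomials when $d$ is large. Set $a_f(x,y)=k^{-1/2}\mathbf 1\{y=f(x)\}$, padded with zeros. Constants are linear functions of these actions, because $\sqrt k\sum_ya_f(0,y)=1$.

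Put $h=\lfloor k/(b+2)\rfloor$, and fix disjoint sets $S,S'\subset\mathbb F_k$ of sizes $h$ and $(b+1)h$. For a hidden action $U$, let $n_U(f)$ and $n'_U(f)$ count the points of $S$ and $S'$ at which $f$ and $U$ agree. Both counts are linear in $a_f$, and so is

$$z_U(f)=(b+1)n_U(f)-n'_U(f).$$

At the hidden action, $n_U(U)=h$ is large while $z_U(U)=0$. For $f\ne U$, both counts are at most $b$. Therefore $z_U$ always lies in $Z=\{-b,\dots,b(b+1)\}$, and

$$n_U(f)=\lceil z_U(f)/(b+1)\rceil\qquad(f\ne U).\tag{4.2}$$

Apply Lemma 4.2 to $z\mapsto\lceil z/(b+1)\rceil$ on $Z$. The resulting $J,c_j,u_j$ depend only on $b$. Take $\Lambda=h^q$ and independent copies $L_j,L'_j$ of $L$, and define the random linear function

$$X_U(f)=n_U(f)-\sum_{j\le J}c_j\Big[u_j(z_U(f))L_j+\big(1-u_j(z_U(f))\big)L'_j\Big].\tag{4.3}$$

**Lemma 4.3.** *We have $\mathbb EX_U(f)=n_U(f)$ and $\mathbb E\max_f|X_U(f)|^p\le C_{p,B}h^p$. With $H=\Lambda/(2J)$, there is one probability law $Q$ such that*

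$$\operatorname{law}(X_U(f))\le e^{1/H}Q\qquad\text{for all }U\text{ and all }f\ne U.$$

*Proof.* All weights $u_j(z_U(f))$ lie in $(0,1)$, including at $f=U$. The moment bound thus follows from Lemma 4.1 and $\Lambda^{p-1}=h^p$.

Now replace the $2J$ copies of $L$ in (4.3) by copies of $L^+$. By (4.1) and (4.2), the entropy shifts cancel $n_U(f)$ exactly. The result has the law $Q$ of $-\sum_jc_jL_j^+$, whatever $U$ and $f\neq U$ are. Each replacement costs a factor $e^{1/\Lambda}$ in the domination. □

Identify $X_U$ with its coefficient vector, whose mean has norm $\sqrt{kh}=O_B(h)$. Let $G$ be an independent Bernoulli$(r)$ gate, and set

$$\xi=\frac{G\,X_U}{C_1h\,r^{1/p}}.$$

For a large enough $C_1=C_1(p,B)$, we have $\|\theta\|_2\le1$ and $\mathbb E\max_f|a_f^\top\xi|^p\le2^{-p}$. Hence (1.1) holds. Once $h\ge2b$, every action other than $U$ has gap at least $r^{1/q}/(2C_1)$.

### 4.3 Proof of Theorem 3.1

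Draw $U$ uniformly, and draw an independent uniform round $t_*$. Condition on $t_*$, the policy's seed, and the gates, of which $g$ are open. Let $E_U$ be the event that $U$ is played in an open round or in round $t_*$. In the reference experiment $\mathbb P_0$, each open round returns a sample from $Q$, rescaled as above, regardless of the action.

Modify the true experiment so that action $U$ also returns such a sample in open rounds. This leaves the probability of $E_U$ unchanged, since the modification acts only after $E_U$ has occurred. Lemma 4.3 now applies in every open round, so $\mathbb P_U(E_U)\le e^{g/H}\mathbb P_0(E_U)$. On any trajectory, at most $g+1$ of the events $E_U$ occur. Consequently,

$$\frac1N\sum_U\mathbb P_U(E_U)\le\frac{e^{g/H}(g+1)}N.$$

Put $R=N/H$, $g_0=\frac18H\log(1+R)$, and $r=\min\{1,g_0/(8T)\}$. Markov's inequality gives $\mathbb P(g>g_0)\le1/8$. For large $d$ we have $H\ge1$, so $R\le N$. Since $\sqrt{1+R}\,\log(1+R)\le R$, the probability of playing $U$ in round $t_*$ is at most

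$$\frac18+(1+R)^{1/8}\Big(\frac{\log(1+R)}{8R}+\frac1N\Big)\le\frac14+\frac{3^{1/8}}2<\frac56.$$

The average regret is therefore at least $Tr^{1/q}/(12C_1)$. Finally, $H\ge c_{p,B}d^{q/2}$ and $x\log(1+N/x)$ increases in $x$, so $g_0\ge c'_{p,B}F(d,N)^q$. This proves the lower bound. □

## 5 LOWER BOUND FOR PORTFOLIOS: NOISE THAT DECODES THE WEIGHTS

Identity (4.2) concerns single actions and need not hold for their averages. We now need a cancellation that is accurate on the whole simplex.

### 5.1 A Family That Is Hard for Every Portfolio

**Proposition 5.1.** *Fix $p$, an integer $B\ge1$, and $\varepsilon>0$. For all large $n$ and $n\le N\le n^B$, there are $N$ distinct actions in a unit ball of dimension at most $n^{1+\varepsilon}$, random vectors $X_1,\dots,X_N$, and laws $(Q_\lambda)_{\lambda\in\Delta_N}$ with the following properties. Write $X_U(\lambda)=\sum_i\lambda_ia_i^\top X_U$, and let $P_{U,\lambda}$ be its law.*

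1. *$\|\mathbb EX_U\|_2\le2$, $\mathbb EX_U(e_U)=1$, and $|\mathbb EX_U(e_i)|\le1/2$ for $i\ne U$.*
2. *$\mathbb E|X_U(e_i)|^p\le n^\varepsilon$ for all $U$ and $i$.*
3. *For every $\lambda\in\Delta_N$,*
$$\frac1N\sum_U\mathrm{KL}(Q_\lambda\|P_{U,\lambda})\le\iota:=n^\varepsilon\big(N^{-1}+n^{-q/2}+n^{-2}\big).$$

Appendix A proves the proposition in four steps.

First, we choose mean features whose inner products can be computed from short labels. Second, we build a random linear *probe* of these labels. Its output alone carries no information about $U$. Jointly with a hidden sign, it responds when one action dominates its input and has weight in a prescribed range.

Third, we apply probes to about $n$ random subsets of the actions. Their responses reconstruct any portfolio with squared Euclidean error about $1/n$. Fourth, we correlate the hidden signs with a common noise term, so that the reconstruction is subtracted from the signal.

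The signal has mean square about $1/n$ over $U$, so its unreconstructed part contributes $n^{-2}$. Restricting the noise scales to meet the moment bound contributes $n^{-q/2}$. Direct hits on $U$ contribute $1/N$.

### 5.2 Proof of the Lower Bound in Theorem 3.2

Apply Proposition 5.1 with $\varepsilon\le1/2$, with $n=\lfloor d^{1/(1+\varepsilon)}\rfloor$, and with $\lceil2B\rceil$ in place of $B$. Let $G$ be Bernoulli$(r)$ with $r=\min\{1,1/(8T\iota)\}$. Then $\xi=GX_U/(2n^\varepsilon r^{1/p})$ satisfies (1.1), and portfolio $\lambda$ has gap at least $r^{1/q}(1-\lambda_U)/(4n^\varepsilon)$.

Consider the reference experiment that uses $Q_\lambda$ in place of $P_{U,\lambda}$. Its trajectory is independent of $U$. By the chain rule and convexity, its relative entropy with respect to the true experiment, averaged over $U$, is at most $rT\iota\le1/8$. Pinsker's inequality then gives

$$\frac1N\sum_U\mathbb E_U\Big[\frac1T\sum_t\lambda_{t,U}\Big]\le\frac1N+\frac14\le\frac34.$$

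Some $U$ therefore has regret at least $Tr^{1/q}/(16n^\varepsilon)$. Since $1/\iota\ge cd^{-3\varepsilon}K$, the claim follows after decreasing $\varepsilon$. □

## 6 A MATCHING UPPER BOUND VIA SMOOTH PORTFOLIOS

**Theorem 6.1.** *For every set of $N\ge2$ actions in $B_2^d$, some portfolio policy has regret at most $C_p(d^2\log N)^{1/q}T^{1/p}$ on all instances (1.1).*

Regret never exceeds $2T$, and $F(d,N)^q\le\min\{N,2d^{q/2}\log N\}$. Hence the better of this policy and the pure policy of Theorem 3.1 attains the upper bound in Theorem 3.2.

### 6.1 Clipping without Losing Linearity

**Lemma 6.2.** *Let $\mathcal B\subset\mathcal A$ be nonempty and $\epsilon,\delta\in(0,1]$. Using $C_pd^2\epsilon^{-q}\log(N/\delta)$ plays in $\operatorname{conv}\mathcal B$, one can estimate $(a-a')^\top\theta$ within $\epsilon$ for all $a,a'\in\mathcal B$, with probability at least $1-\delta$.*

*Proof.* Lift each action to $\tilde a=(1,a)$, and put $k=2d+2$. Choose $b_1,\dots,b_k\in\mathcal B$, allowing repetitions, to maximize the determinant of $M=\sum_j\tilde b_j\tilde b_j^\top$ on the lifted span.

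Adding $\tilde a$ multiplies the determinant by $1+\tilde a^\top M^{-1}\tilde a$. One of the resulting $k+1$ vectors has leverage at most $1/2$, and deleting it at most halves the determinant. Maximality thus gives $\tilde a^\top M^{-1}\tilde a\le1$. Hence every difference has a representation

$$a-a'=\sum_jc_jb_j,\qquad\sum_jc_j=0,\qquad\|c\|_2\le2.$$

Draw $u_1,\dots,u_k$ independently with density $2\cos^2(\pi u)$ on $[-1/2,1/2]$, and let $\bar u$ be their average. Play the portfolio $k^{-1}\sum_j(1+u_j-\bar u)b_j$ and observe $Y$. The scores $s_j=2\pi\tan(\pi u_j)$ have mean zero and variance $4\pi^2$. Set $Z=k(c^\top s)[Y]_\tau$, where $[\cdot]_\tau$ clips to $[-\tau,\tau]$. Integration by parts in $u$ gives

$$\mathbb E[Z\mid\xi]=\mathbb P(|Y|<\tau\mid\xi)\,(a-a')^\top\xi.$$

Thus clipping multiplies $\xi$ by a scalar, and its bias is not amplified by the dimension.

We have $|Y|\le V:=\frac2k\sum_j|b_j^\top\xi|$, where $V$ is independent of $u$ and $\|V\|_{L^p}\le4$. Also $\|(a-a')^\top\xi\|_{L^p}\le4$. Hölder's inequality and $[Y]_\tau^2\le\tau^{2-p}V^p$ give

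$$|\mathbb EZ-(a-a')^\top\theta|\le4\,\mathbb P(V\ge\tau)^{1/q}\le16\tau^{1-p},\qquad\mathbb EZ^2\le Cd^2\tau^{2-p}.$$

Choose $16\tau^{1-p}=\epsilon/2$, so that the variance is at most $C_pd^2\epsilon^{2-q}$. The same plays serve all pairs. Median-of-means and a union bound finish the proof. □

### 6.2 The Algorithm and Proof of Theorem 6.1

Let $\epsilon_*=(d^2\log N/T)^{1/q}$. We may assume $\epsilon_*\le1$, since otherwise the bound $2T$ suffices. Start with $\mathcal B=\mathcal A$, and run the following until the horizon ends.

1. For each $j\ge0$ with $\epsilon_j=2^{-j}\ge\epsilon_*$, apply Lemma 6.2 with accuracy $\epsilon_j$ and failure probability $\delta_j=(\epsilon_*/\epsilon_j)^2$.
2. After each such phase, delete every action that some other active action is estimated to beat by more than $\epsilon_j$. If this would empty $\mathcal B$, delete nothing.
3. After the last phase, play any remaining action.

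If all phases before $j$ succeed, an optimal action is still active and all active gaps are at most $4\epsilon_j$. Active sets only shrink, so a first failure in phase $j$ costs at most $4\epsilon_jT$. The regret is therefore at most

$$\sum_j4\epsilon_j\big(C_pd^2\epsilon_j^{-q}\log(N/\delta_j)+\delta_jT\big)+4\epsilon_*T\le C'_p\epsilon_*T.\qquad\square$$

## 7 CONCLUSION

The threshold $d^{q/2}$ does not require unrelated noise laws: a single heavy-tailed random vector produces it. Exact linearity matters once the learner can diversify, and it then caps the effective number of arms at $d^2$.

Three questions remain. We do not know the subpolynomial factor in Theorem 3.2, the portfolio rate under a moment bound on $\max_i|a_i^\top\xi|$, or how many actions a portfolio must contain before it gives a gain.

## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system and has not been independently refereed.

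## A THE PORTFOLIO CONSTRUCTION: PROOF OF PROPOSITION 5.1

Notation in this appendix is independent of Sections 4 and 6. Fix a large integer $b>6B$, and let $n$ be large in terms of $p,B,b$. Set

$$m=b^2,\qquad d_1=\lfloor n^{1/m}\rfloor,\qquad D=d_1^{3b},\qquad\kappa=n^{-1/2+3B/b},\qquad\delta=n^{-1/b}.$$

Constants $C$ may depend on $p,B,b$. We write $x\lessapprox y$ if $x\le Cn^{C_0/b}y$, where $C_0$ depends only on $p$ and $B$. Thus $D$, $1/\delta$, $\kappa\sqrt n$, and $\log N$ are all $\lessapprox1$. It suffices to prove the proposition with such factors in place of $n^\varepsilon$, and then take $b$ large.

We use $\hat g(\omega)=\int e^{\mathrm i\omega y}g(y)\,dy$ and write $\check f$ for the inverse transform. The symbol $\operatorname{avg}_U$ denotes the uniform average over $U\in[N]$.

### A.1 Mean Features with Short Labels

**Lemma A.1.** *There are distinct words $w_1,\dots,w_N\in[D]^m$ and unit vectors $v_1,\dots,v_N\in\mathbb R^n$ with the following properties.*

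*(a) For each $U$, there is a random array $\psi\in\{\pm1\}^{m\times D}$ such that $\chi_U(i):=\mathbb E\prod_j\psi_{j,w_{ij}}$ satisfies $\kappa\chi_U(i)=v_i^\top v_U$ for all $i\ne U$.*

*(b) For every $c\in\mathbb R^N$,*
$$\operatorname{avg}_U\Big(\sum_ic_iv_i^\top v_U\Big)^2\lessapprox\frac{\|c\|_2^2}n+\frac{\|c\|_1^2}{n^2}.$$

*Proof.* Draw $D$ uniform vectors in $\{\pm1\}^{d_1}$. By Hoeffding's inequality, two properties hold with high probability. Their pairwise inner products are $O(\sqrt{d_1\log n})$, and each monomial of degree $2b$ has empirical mean within $d_1^{-b}$ of its expectation. Fix such vectors and normalize them to unit vectors $u_\sigma$. They have coherence at most $\gamma=C\sqrt{\log n/d_1}$. Khintchine's inequality and $\|y\|_1^{2b}\le d_1^b\|y\|_2^{2b}$ give

$$\frac1D\sum_\sigma(u_\sigma^\top y)^{2b}\le Cd_1^{-b}\|y\|_2^{2b}.$$

Draw the words independently and uniformly, and let $v_i=\bigotimes_ju_{w_{ij}}$, padded with zeros. Applying the last display to one factor at a time, with Minkowski's inequality, gives $\mathbb E(v_i^\top y)^{2b}\le Cn^{-b}$ for each unit $y$. Hence

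$$\mathbb P(|v_i^\top y|\ge\kappa/2)\le Cn^{-6B}\le N^{-5}.\tag{A.1}$$

The following two events hold with probability tending to one, and we fix words satisfying both.

- No two words agree in more than $Bb$ positions. The failure probability is at most $N^22^mD^{-Bb}\le Cn^{-B}$.
- For every $j\ge1$ and every nonzero signed sum $y'$ of $j$ of the $v_i$, with repetitions allowed, fewer than $j$ indices outside the sum satisfy $|v_i^\top y'|\ge\kappa\|y'\|_2/2$. By independence and (A.1), the failure probability is at most $\sum_{j\ge1}(2N)^jN^jN^{-5j}$.

For (a), write $u_\sigma^\top u_{\sigma'}=\mathbf 1\{\sigma=\sigma'\}+\gamma M_{\sigma\sigma'}$ with $|M_{\sigma\sigma'}|\le1$, and expand the product $v_i^\top v_U$. When $i\ne U$, terms with more than $Bb$ indicators vanish. The remaining terms have total coefficient at most $2^m\gamma^{m-Bb}\le\kappa$. Each is a product over $j$ of $[-1,1]$-valued functions of $w_{ij}$. Such a product equals $\mathbb E\prod_j\psi_{j,w_{ij}}$ for independent signs with the corresponding means. Mix these laws with probabilities equal to their coefficients divided by $\kappa$, and give the remaining mass to uniform signs. This proves (a).

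For (b), we use the margin perceptron as a sample compression scheme (cf. Littlestone & Warmuth, 1986). Fix a unit $y$ and $t\in[\kappa,1]$. Suppose $I=\{i:|v_i^\top y|\ge t\}$ is nonempty, and flip signs so that $v_i^\top y\ge t$ on $I$. Start from $y_0=0$. While some $i\in I$ has $v_i^\top y_j\le t\|y_j\|_2/2$, put $y_{j+1}=y_j+v_i$. Then

$$\|y_j\|_2\ge jt,\qquad\|y_{j+1}\|_2^2\le\|y_j\|_2^2+t\|y_j\|_2+1.$$

Whenever the norm is at least $2/t$, a step increases it by at most $3t/4$. So $jt\le3/t+3jt/4$, and the procedure stops with $j\le12/t^2$. Applying the second event to the final sum gives $|I|\le24/t^2$.

It follows that the $h$-th largest value of $(v_i^\top y)^2$ is at most $\max\{\kappa^2,24/h\}$. Therefore $(v_i^\top y)_i$ is the sum of a vector with entries bounded by $\kappa$ and a vector of squared norm at most $24\log(eN)$. Since this holds for every unit $y$, and $N\ge n$,

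$$\Big\|\sum_ic_iv_i\Big\|_2\lessapprox\|c\|_2+\frac{\|c\|_1}{\sqrt n},\qquad\operatorname{avg}_U(v_U^\top y)^2\lessapprox\frac1n.$$

Together these bounds give (b). □

### A.2 A Linear Probe

Let $\alpha_i\in\{0,1\}^{m\times D}$ have its ones at the positions $(j,w_{ij})$. Let $\mathcal C$ be the cone generated by the $\alpha_i$, and put $|x|=\sum_\sigma x_{1\sigma}$. On $\mathcal C$, every row of $x$ sums to $|x|$.

Fix an even density $g\asymp(1+|y|)^{-2b}$ with $\hat g$ supported in $[-1/2,1/2]$. For example, normalize $\sum_\pm\operatorname{sinc}^{2b}(y/(4b)\pm\pi/4)$, where $\operatorname{sinc}y=(\sin y)/y$.

Let $\eta=1/(4m)$ and $\Gamma=\{(1+\eta)^{j/2}:j\in\mathbb Z\}$. Fix a smooth even function $\phi\ge0$, supported in $1\le|u|\le1+\eta$, such that for some constant $c_0>0$,

$$|\check\phi|\le g,\qquad\sum_{\rho\in\Gamma}\rho\,\phi(u/\rho)^{m+1}=c_0u\quad(u\ge0).\tag{A.2}$$

To construct $\phi$, take a smooth $\phi_0\ge0$ that is positive exactly on $(1,1+\eta)$. The function $\Sigma(u)=\sum_\rho\phi_0(u/\rho)^{m+1}$ is positive for $u>0$ and invariant under multiplication by $\Gamma$. A small multiple of $\phi_0(u)(u/\Sigma(u))^{1/(m+1)}$, extended evenly, satisfies (A.2). Since $\phi(0)=0$, both $g\pm\check\phi$ are even probability densities.

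The *probe* for $U$ is generated as follows. Draw $\psi$ from Lemma A.1(a) and independent uniform signs $\epsilon_0,\dots,\epsilon_m$. Given these, draw independently

$$\beta_0\sim g+\epsilon_0\check\phi,\qquad\beta_{j\sigma}\sim g+\epsilon_j\psi_{j\sigma}\check\phi.$$

Set $\beta(x)=\beta_0|x|+\sum_{j,\sigma}\beta_{j\sigma}x_{j\sigma}$ and $S=\prod_{j=0}^m\epsilon_j$. Define also

$$\Phi_i(x)=\phi(|x|)\prod_{j=1}^m\Big[\phi(x_{j,w_{ij}})\prod_{\sigma\ne w_{ij}}\hat g(x_{j\sigma})\Big].$$

Every factor is bounded by one, and each coordinate appears in at most two factors. Thus $|\Phi_i|\le1$, and all partial derivatives of order at most $b$ are bounded by $C$. Moreover, $\Phi_i(u\alpha_i)=\phi(u)^{m+1}$.

**Lemma A.2.** *Let $x=\sum_i\lambda_i\alpha_i$ with $\lambda\ge0$.*

*(a) The law of $\beta(x)$ does not depend on $U$.*

*(b) If $\Phi_i(x)\ne0$, then $3/4\le\lambda_i\le\|\lambda\|_1\le5/4$. In particular, at most one $\Phi_i(x)$ is nonzero.*

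*(c) $\mathbb E[Se^{\pm\mathrm i\beta(x)}]=\sum_i\chi_U(i)\Phi_i(x)$.*

*Proof.* Given $\psi$ and the signs, the expectation of $e^{\pm\mathrm i\beta(x)}$ is

$$\big(\hat g(|x|)+\epsilon_0\phi(|x|)\big)\prod_{j,\sigma}\big(\hat g(x_{j\sigma})+\epsilon_j\psi_{j\sigma}\phi(x_{j\sigma})\big).\tag{A.3}$$

Averaging over $\epsilon_0$ leaves the first factor equal to $\hat g(|x|)$. If this is nonzero, every $\phi(x_{j\sigma})$ vanishes. Hence the characteristic function is independent of $U$ along each ray of $\mathcal C$, which proves (a).

For (b), suppose $\phi(|x|)\prod_j\phi(x_{j,w_j})\ne0$ for some word $w\in[D]^m$. Then $1\le|x|\le1+\eta$. For each $j$, the labels that differ from $w$ in position $j$ have total weight at most $\eta$. All labels other than $w$ therefore have total weight at most $m\eta=1/4$. So $w$ is one of the $w_i$ and has weight at least $3/4$.

For (c), multiply (A.3) by $S$ and average over the signs. This selects $\phi(|x|)$ and an odd number of $\phi$-factors in each row. When $\phi(|x|)\ne0$, a row has at most one entry of size at least one, so exactly one such factor is selected. The selected positions form a word, which must be some $w_i$ by the previous paragraph. Averaging over $\psi$ gives (c). □

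### A.3 Reconstructing Every Portfolio

Call the elements of $\mathcal L=\Gamma\cap[1/n,2]$ *levels*. For $\rho\in\mathcal L$, $k\in[b]$, and $l\in[n]$, let $I_{\rho kl}\subset[N]$ contain each index independently with probability $k\delta\rho\le\min\{\rho,1\}$. Write $\lambda[I]=\sum_{i\in I}\lambda_i\alpha_i$, and define

$$A_k=\frac{(-1)^{k-1}\binom bk}{c_0k\delta},\qquad R_i^\rho(\lambda)=\frac1n\sum_{k,l}A_k\,\Phi_i\big(\lambda[I_{\rho kl}]/\rho\big).$$

Lemma A.2(b) gives $\sum_\rho\|R^\rho(\lambda)\|_1\lessapprox1$.

**Lemma A.3.** *The sets can be fixed so that each index lies in $\lessapprox n\rho$ sets of level $\rho$, and so that for all $\rho_0>0$ and all $\lambda\ge0$ with $\|\lambda\|_1\le2$,*

$$\Big\|\lambda-\sum_{\rho\in\mathcal L,\ \rho\ge\rho_0}R^\rho(\lambda)\Big\|_2^2\lessapprox\rho_0+\frac1n.$$

*Proof.* The first claim holds with high probability by Chernoff's bound, since $n\rho\ge1$.

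Put $\lambda_i^\rho=c_0^{-1}\rho\,\phi(\lambda_i/\rho)^{m+1}$ and $\rho_1=\max\{\rho_0,1/n\}$. By (A.2), $\lambda_i-\sum_{\rho\ge\rho_1}\lambda_i^\rho$ lies in $[0,\lambda_i]$ and vanishes when $\lambda_i\ge2\rho_1$. These differences have squared norm at most $4\rho_1$. There are $O(\log n)$ levels, so it remains to show that $\|R^\rho(\lambda)-\lambda^\rho\|_2^2\lessapprox1/n$ uniformly in $\lambda$. Both vectors are supported on

$$\{i:3\rho/4\le\lambda_i\le5\rho/4\},\tag{A.4}$$

a set of size at most $3/\rho$.

**Bias.** Let $f_i(z)$ be the expectation of $\Phi_i(\lambda[I]/\rho)$ when $I$ contains $i$ and contains each other index independently with probability $z\rho$. Then

$$\lambda_i^\rho=c_0^{-1}\rho f_i(0),\qquad\mathbb ER_i^\rho(\lambda)=c_0^{-1}\rho\sum_{k=1}^b(-1)^{k-1}\binom bkf_i(k\delta).$$

The derivative $f_i^{(b)}$ equals $\rho^b$ times a sum of expected mixed differences of $\Phi_i$. The sum runs over ordered tuples of $b$ distinct indices, and index $j$ has increment $\lambda_j\alpha_j/\rho$. Hence

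$$|f_i^{(b)}|\le C\rho^b\Big(\sum_jm\lambda_j/\rho\Big)^b\le C.$$

The $b$-th finite difference of $f_i$ with step $\delta$ is therefore $O(\delta^b)=O(1/n)$. Each coordinate in (A.4) has bias $O(\rho/n)$, so the squared norm of the bias is $O(n^{-2})$.

**Fluctuation.** Fix $\rho$ and $k$, and write $I_l=I_{\rho kl}$. Let

$$V_i(\lambda)=\sum_l\big[\Phi_i(\lambda[I_l]/\rho)-\mathbb E\Phi_i(\lambda[I_l]/\rho)\big].$$

Fix a set $J$ of size $1\le h\le3/\rho$ and signs $(s_i)_{i\in J}$. Let $Z$ be the supremum of $\sum_{i\in J}s_iV_i(\lambda)$ over admissible $\lambda$ with $\lambda_j\le5\rho/4$ on $J$.

By Lemma A.2(b), the function $\sum_{i\in J}s_i\Phi_i$ is bounded by one and $C\sqrt D$-Lipschitz on $\mathcal C$. It vanishes at $\lambda[I_l]/\rho$ unless $I_l$ meets $J$, which has probability at most $h\rho$. In particular, $\mathbb EZ\le2nh\rho$.

For a second bound, we use the inequality of Maurer (2016). For $L$-Lipschitz functions $F_l$, independent signs $\epsilon_l$, and independent sign vectors $\boldsymbol\epsilon_l$, it states that

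$$\mathbb E\sup_\lambda\sum_l\epsilon_lF_l(x_l(\lambda))\le\sqrt2L\,\mathbb E\sup_\lambda\sum_l\langle\boldsymbol\epsilon_l,x_l(\lambda)\rangle.$$

Symmetrize, condition on the sets, and apply this to the $l$ for which $I_l$ meets $J$. We obtain

$$\mathbb EZ\lessapprox\frac1\rho\,\mathbb E\sup_\lambda\sum_j\lambda_jW_j,\qquad W_j=\sum_l\mathbf 1\{j\in I_l,\ I_l\cap J\ne\emptyset\}\langle\boldsymbol\epsilon_l,\alpha_j\rangle.$$

Each $W_j$ is a sum of independent centered terms bounded by $m$. Its variance is at most $mn\rho$ for $j\in J$, and at most $mnh\rho^2$ for $j\notin J$. Use $\lambda_j\le5\rho/4$ on $J$, and Bernstein's inequality for $\max_{j\notin J}|W_j|$. This gives

$$\mathbb EZ\lessapprox h\sqrt{n\rho}+\sqrt{nh}+1/\rho.$$

Since $h\rho\le3$ and $\min\{nh\rho,1/\rho\}\le\sqrt{nh}$, the two bounds together yield $\mathbb EZ\lessapprox\sqrt{nh}$.

Next apply Talagrand's inequality (Bousquet, 2002). For a centered empirical supremum over functions bounded by one with variance at most $v$, it gives $Z\le2\mathbb EZ+C(\sqrt{nvz}+z)$ with probability at least $1-e^{-z}$. Take $v=h\rho$ and $z=4h\log N$. Since $h\le3n$, we get $Z\lessapprox\sqrt{nh}$. A union bound covers the at most $(2N)^h$ signed sets of each size $h$, and all pairs $(\rho,k)$.

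Finally, for any $\lambda$, choose $J$ to consist of the $h$ largest entries of $|V(\lambda)|$ within (A.4), with matching signs. The $h$-th largest entry is then $\lessapprox\sqrt{n/h}$, so $\|V(\lambda)\|_2^2\lessapprox n$. Multiplying by $A_k/n$ and summing over $k$ gives $\|R^\rho-\mathbb ER^\rho\|_2^2\lessapprox1/n$. □

### A.4 The Actions and the Reward Laws

Fix the sets from Lemma A.3. Give each set its own block of coordinates, and define

$$a_i=\tfrac12\Big(1,\ v_i,\ c_1\big(\mathbf 1\{i\in I_{\rho kl}\}\alpha_i\big)_{\rho,k,l}\Big).$$

Here $c_1>0$, which may depend on $n$, is small enough that the last part has norm at most one. The dimension is $1+n+|\mathcal L|bnmD\lessapprox n$. On $\Delta_N$, constants, the vectors $\lambda[I_{\rho kl}]$, and

$$\mu_U(\lambda):=\sum_i\lambda_iv_i^\top v_U$$

are all linear functions of $\sum_i\lambda_ia_i$.

Set $\Lambda=n^{(q-1)/2}$, so that $\Lambda^{p-1}=\sqrt n$ and $\Lambda^{p-2}/n=n^{-q/2}$. Set also $s=(1+p+1/b)/2<2$. Call $\tau\in\{1,1/2,1/4,\dots\}$ a *band* if $\tau\ge1/\Lambda$.

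Fix an even Schwartz density $g_0$ with $\hat g_0$ supported in $[-1,1]$. Fix a smooth $\vartheta$, supported in $[1/2,2]$, with $\sum_{j\in\mathbb Z}\vartheta(2^ju)=1$ for $u>0$. Define

$$f_\tau(u)=-\mathrm i\operatorname{sgn}(u)\,\vartheta(|u|)\,\hat g_0(\tau u).$$

Each $\check f_\tau$ is real and has integral zero. Each derivative of $f_\tau$ is bounded uniformly in $\tau$, so $|\check f_\tau|\le C_1g$ for a single constant $C_1$.

Let $X_U$ be the mixture of the following random linear functions, with probabilities proportional to the stated weights.

1. With weight $1$, take $X_U(\lambda)=\zeta$, where $\zeta$ has density proportional to $(1+|y|)^{-2s}$.
2. With weight $1$, take $X_U(\lambda)=\mu_U(\lambda)+\zeta$, where $\zeta\sim g_0$.
3. For each band $\tau$, each level $\rho\ge1/(\tau\Lambda)$, and each $k,l$, use weight $C_1\kappa\tau|A_k|/n$. Draw a probe $(\beta,S)$ for $U$, then draw $\zeta\sim g+\operatorname{sgn}(A_k)S\check f_\tau/C_1$, and take
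$$X_U(\lambda)=\tau^{-1}\big(\zeta+\beta(\lambda[I_{\rho kl}])/\rho\big).$$

The third group has total weight $\lessapprox n^{-1/2}$. The overall weight $W$ therefore lies in $[2,3]$, and it does not depend on $U$.

**Means.** Every $\zeta$ and every coefficient of $\beta$ has a symmetric marginal law. Thus $\mathbb EX_U=(0,2v_U/W,0)$. By Lemma A.1(a), $|v_i^\top v_U|\le\kappa\le1/2$ for $i\ne U$. So the actions are distinct, and $WX_U$ has property 1. This rescaling changes moments by a constant factor and preserves relative entropy, so we verify the other properties for $X_U$.

**Moments.** The first two components have $p$-th moment at most $C$. At action $i$, a component in the third group has moment at most $C\tau^{-p}(1+\rho^{-p}\mathbf 1\{i\in I_{\rho kl}\})$. By the first claim of Lemma A.3, the components with given $\tau$ and $\rho$ contribute

$$\lessapprox n^{-1/2}\tau^{1-p}(1+\rho^{1-p})\le Cn^{-1/2}(\tau\rho)^{1-p}\le Cn^{-1/2}\Lambda^{p-1}=C.$$

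There are $O(\log^2n)$ pairs $(\tau,\rho)$, which proves property 2.

### A.5 The Information Bound

Define $Q_\lambda$ by the same mixture, with $\mu_U$ deleted from component 2 and with $\zeta\sim g$ independent of the probe in group 3. By Lemma A.2(a), $Q_\lambda$ does not depend on $U$.

For $t\ge0$, put $\|e\|_{(t)}^2=\int|\check e(y)|^2(1+|y|)^{2t}dy$. For integer $t$, this is equivalent to the sum of the squared $L^2$ norms of $e,e',\dots,e^{(t)}$. Component 1 bounds the density of $P_{U,\lambda}$ below by a multiple of $(1+|y|)^{-2s}$. Hence

$$\mathrm{KL}(Q_\lambda\|P_{U,\lambda})\le\chi^2(Q_\lambda\|P_{U,\lambda})\le C\|\hat P_{U,\lambda}-\hat Q_\lambda\|_{(s)}^2.\tag{A.5}$$

For every band $\tau$ and function $E$, a change of variables gives

$$\|\tau E(\cdot/\tau)\|_{(s)}^2\le\tau^{3-2s}\|E\|_{(s)}^2\lessapprox\tau^{2-p}\|E\|_{(s)}^2.\tag{A.6}$$

Fix $\lambda\in\Delta_N$, and write $\mu=\mu_U(\lambda)$ and $R^{[\tau]}=\sum_{\rho\ge1/(\tau\Lambda)}R^\rho$. Lemma A.2(c) gives the exact identity

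$$W(\hat P_{U,\lambda}-\hat Q_\lambda)(\omega)=\hat g_0(\omega)(e^{\mathrm i\omega\mu}-1)+\sum_\tau\tau f_\tau(\omega/\tau)\sum_i\kappa\chi_U(i)R_i^{[\tau]}(|\omega|\lambda/\tau).$$

Split the right side as $e_{\rm quad}(\omega)+e_{\rm low}(\omega)+\sum_\tau\tau E_\tau(\omega/\tau)$, where

$$\begin{aligned}
e_{\rm quad}(\omega)&=\hat g_0(\omega)(e^{\mathrm i\omega\mu}-1-\mathrm i\omega\mu),\\
e_{\rm low}(\omega)&=\mathrm i\omega\mu\,\hat g_0(\omega)\Big(1-\sum_\tau\vartheta(|\omega|/\tau)\Big),\\
E_\tau(u)&=-f_\tau(u)\Big[\mu_U(|u|\lambda)-\sum_i\kappa\chi_U(i)R_i^{[\tau]}(|u|\lambda)\Big].
\end{aligned}$$

Since $|\mu|\le\min\{1,\kappa+\lambda_U\}$, we have $\operatorname{avg}_U\mu^2\lessapprox1/n$ and $\operatorname{avg}_U\mu^4\lessapprox n^{-2}+N^{-1}$.

**The quadratic term.** The function $e_{\rm quad}$ is supported in $[-1,1]$, where it and its first two derivatives are $O(\mu^2)$. Thus

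$$\operatorname{avg}_U\|e_{\rm quad}\|_{(s)}^2\lessapprox n^{-2}+N^{-1}.$$

**The lowest frequencies.** Let $\tau_*<2/\Lambda$ be the smallest band. The function $\vartheta_0(u)=1-\sum_{j\ge0}\vartheta(2^{-j}|u|)$ is smooth and supported in $[-1,1]$. We have $e_{\rm low}=\tau_*E(\cdot/\tau_*)$ with $E(u)=\mathrm i\mu u\,\vartheta_0(u)\hat g_0(\tau_*u)$, and $\|E\|_{(s)}\le C|\mu|$. By (A.6),

$$\operatorname{avg}_U\|e_{\rm low}\|_{(s)}^2\lessapprox\Lambda^{p-2}/n=n^{-q/2}.$$

**The cancelled bands.** Fix $u$ with $1/2\le|u|\le2$. Put $R=R^{[\tau]}(|u|\lambda)$ and $c=|u|\lambda-R$, neither of which depends on $U$. By Lemma A.1(a), the bracket in $E_\tau(u)$ equals

$$\sum_ic_iv_i^\top v_U+(1-\kappa\chi_U(U))R_U.$$

We have $\|R\|_1,\|c\|_1\lessapprox1$, and Lemma A.3 gives $\|c\|_2^2\lessapprox1/(\tau\Lambda)+1/n$. Lemma A.1(b) and Plancherel's identity therefore yield

$$\operatorname{avg}_U\|E_\tau\|_{(0)}^2\lessapprox\frac1{n\tau\Lambda}+\frac1{n^2}+\frac1N.\tag{A.7}$$

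To pass from order $0$ to order $s$, consider $u\mapsto\Phi_i(ux)$ on $[1/2,2]$ for $x\in\mathcal C$. By Lemma A.2(b), this function vanishes identically unless $|x|\le5/2$ and $i$ carries more than half of the weight of $x$. For that one index, its first $b$ derivatives are bounded by $C$. Hence $\|E_\tau\|_{(b)}\lessapprox1$. Splitting the defining integral at $|y|=n^{1/b}$ gives

$$\|E_\tau\|_{(s)}^2\le Cn^{2s/b}\|E_\tau\|_{(0)}^2+n^{-2+2s/b}\|E_\tau\|_{(b)}^2.$$

So (A.7) also holds for $\|E_\tau\|_{(s)}^2$. By (A.6) and $1/\Lambda\le\tau\le1$,

$$\operatorname{avg}_U\|\tau E_\tau(\cdot/\tau)\|_{(s)}^2\lessapprox\frac{\tau^{1-p}}{n\Lambda}+\frac1{n^2}+\frac1N\le n^{-q/2}+n^{-2}+N^{-1}.$$

There are $O(\log n)$ bands. The triangle inequality and (A.5) now give property 3, uniformly in $\lambda$. This completes the proof of Proposition 5.1. □
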